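# A Fibonacci bound for the fluctuations of Fréchet means in the space of phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Fréchet mean of a distribution of phylogenetic trees is unresolved, the sample Fréchet means may never settle on one topology. This paper determines how many binary topologies they can keep visiting. For independent samples from any probability measure with finite first moment on the space $\boldsymbol T_n$ of rooted trees with $n$ leaves, the sample means almost surely lie, from some point on, in a fixed union of at most $F_n$ closed orthants, where $F_n$ is the $n$th Fibonacci number. The bound is attained for every $n\geqslant3$: an explicit measure with $n$ atoms satisfies a central limit theorem whose limit charges $F_n$ top-dimensional strata. We also find the exact bound for each position of the population mean, and characterise the families of binary topologies whose members can all recur under a single measure.

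## 1 Introduction

Averaging data in a singular space involves a discrete question as well as a continuous one, since one has to decide in which stratum the average lies. In the space $\boldsymbol T_n$ of phylogenetic trees of Billera, Holmes and Vogtmann [5], the strata are the tree topologies, and they are often of more interest than the edge lengths. There are $(2n-3)!!$ binary topologies on $n$ leaves, and all their strata meet at the cone point. Consistency of an estimator therefore need not, by itself, exclude any of them.

The Fréchet mean of a probability measure $\mu$ on $\boldsymbol T_n$ with finite first moment is the unique minimiser of

$$
v\mapsto\frac12\int_{\boldsymbol T_n}\{d(v,x)^2-d(o,x)^2\}\,d\mu(x),\tag{1.1}
$$

where $o$ is the cone point (cf. [20]). Barden, Le and Owen [3] obtained central limit theorems for such means in $\boldsymbol T_4$. Their Theorem 4.4 contains a restriction which is our starting point. Three quadrants meet along each semi-axis, but if the mean lies on that semi-axis then the sample means are eventually confined to at most two of them. At the cone point, their Theorem 5.2 examines the fifteen quadrants one at a time, and does not say how many can be involved together.

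We show exactly how far this restriction extends. Let $F_1=F_2=1$ and $F_n=F_{n-1}+F_{n-2}$. Suppose that $\mu$ has finite first moment and that the internal vertices of its mean have $n_1,\dots,n_r$ children. Then the means of *iid* samples are a.s. eventually confined to at most

$$
F_{n_1}\cdots F_{n_r}\leqslant F_n\tag{1.2}
$$

closed orthants, which depend only on the expected edge lengths under $\mu$ (Theorem 4.3). If every split has positive probability, one closed orthant suffices.

In general, (1.2) cannot be improved at any point of any $\boldsymbol T_n$. Every tree is the mean of a finitely supported measure under which $F_{n_1}\cdots F_{n_r}$ binary topologies occur infinitely often, each with probability bounded away from zero in large samples (Theorem 5.1 and Corollary 5.2). Thus the answer at the cone point of $\boldsymbol T_4$ is three quadrants. For ten leaves it is $55$ of the $34{,}459{,}425$ binary topologies, whereas a centred non-degenerate Gaussian vector of the same dimension charges $256$ orthants.

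Both bounds come from a characterisation. The members of a family of binary topologies can all recur under one measure if and only if the family is *paired*: each split found in some but not all of the members is incompatible with a split found in precisely the others. The construction also gives a lower bound for the size of any valid confidence set for the topology of the mean (Corollary 5.3). Finally, we compute the limiting distribution in an extremal example. There the sample mean is binary with probability close to one, while each individual topology has probability exponentially small in $n$ (Theorem 6.1).

The limit theory of [3] was extended to the top-dimensional and co-dimension one strata of all tree spaces in [4], and to arbitrary strata of orthant spaces in [2]. Open books are treated in [10], planar cones in [11] and more general stratified spaces in [16]. Conditions under which the sample means stick to a stratum are studied in [13] and [14], and the time at which they do so, in co-dimension one, in [12]. To our knowledge, none of these works determines the maximal number of recurrent topologies beyond co-dimension one. Our upper bound does not use a central limit theorem, and so it also accounts for edges too short to be seen at the usual scale.

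Several ingredients have precursors. Inequalities comparing the total length of a split in a sample with the total lengths of incompatible splits were used to locate the mean by Anaya et al. [1], and a sharper sufficient condition was given in [13]. Proposition 2.2 is a necessary condition of this kind, in the form required by Hall's theorem. Weighted vertex covers with squared edge lengths as weights underlie the geodesic algorithm of Owen and Provan [19]. The crowns of Section 4, and the exchange argument for them, come from the theory of vertex covers and critical independent sets (cf. [8], [15] & [18]).

The paper is organised as follows. Section 2 relates the topology of a Fréchet mean to the expected edge lengths. Section 3 finds the largest size of a paired family, and Section 4 deduces the upper bound. Section 5 realises every paired family, and Section 6 gives the explicit central limit theorem. The Appendix proves the one lemma on geodesics that we require.

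## 2 Fréchet means and expected edge lengths

We take $n\geqslant3$ and identify an internal edge with the set of leaves below it. Thus a *split* is a set $e\subset\{1,\dots,n\}$ with $2\leqslant|e|\leqslant n-1$. Two sets of leaves are *compatible* if they are nested or disjoint, and otherwise they *cross*. For a set $B$ of splits, $\Gamma(B)$ denotes the set of splits crossing at least one member of $B$. A *topology* is a set of pairwise compatible splits. It has at most $n-2$ members, and is *binary* if it has exactly $n-2$.

A tree is a vector $x=(x_e)$ of non-negative lengths whose support $S(x)$ is a topology. The space $\boldsymbol T_n$ of all trees carries the length metric $d$ induced by the Euclidean norm, which makes it a Euclidean cone and a $CAT(0)$ space [5]. We write $x_B$ for the restriction of a vector to $B$, and

$$
\mathcal O(S)=\{x\mid S(x)=S\},\qquad \overline{\mathcal O}(S)=\{x\mid S(x)\subseteq S\}
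$$

for the stratum and the closed orthant of a topology $S$.

The following lemma is proved in the Appendix.

**Lemma 2.1.** *Let $v$ be a tree with topology $S$. For each tree $x$ there are numbers $\lambda_e(x)\geqslant0$, $e\in S$, with the following properties.*

(a) *For $e\in S$,*
$$
\frac12\frac{\partial}{\partial v_e}d(v,x)^2=v_e-x_e+\lambda_e(x)v_e .
$$

(b) *For $f\in\Gamma(S)$, let $\theta_f(x)=\min\{\lambda_e(x)\mid e\in S\text{ crosses }f\}$. Then $\theta_f(x)>0$ whenever $x_f>0$ and, for every $B\subseteq\Gamma(S)$,*
$$
\sum_{f\in B}\frac{x_f^2}{\theta_f(x)}\leqslant\sum_{e\in S\cap\Gamma(B)}\lambda_e(x)v_e^2,
$$
*where terms with $x_f=0$ are read as zero.*

For a probability measure $\mu$ with finite first moment, let $a=a(\mu)$ be the vector of expected edge lengths, $a_e=\int x_e\,d\mu(x)$. This vector is usually not a tree, but it constrains the topology of the mean.

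**Proposition 2.2.** *Let $\mu$ have finite first moment and Fréchet mean $v$, and let $S=S(v)$. Then $v_e\leqslant a_e$ for all $e\in S$ and, for every $B\subseteq\Gamma(S)$,*

$$
\sum_{f\in B}a_f^2\leqslant\sum_{e\in S\cap\Gamma(B)}(a_e-v_e)^2.\tag{2.1}
$$

*Proof.* Let $\xi$ have distribution $\mu$. Near $v$, the integrand in (1.1) is Lipschitz with an integrable constant. So, by Lemma 2.1(a), $\lambda_e(\xi)$ is measurable and integrable, and we may differentiate under the integral. Writing $\ell_e=E[\lambda_e(\xi)]$, minimality at $v$ gives

$$
\ell_ev_e=a_e-v_e,\qquad e\in S.\tag{2.2}
$$

This proves the first assertion.

For $f\in\Gamma(S)$, put $q_f=E[\xi_f^2/\theta_f(\xi)]$ and $\kappa_f=\min\{\ell_e\mid e\in S\text{ crosses }f\}$. The Cauchy–Schwarz inequality gives

$$
a_f^2\leqslant E[\theta_f(\xi)]\,q_f\leqslant\kappa_fq_f .
$$

For $s\geqslant0$, apply Lemma 2.1(b) to the set $\{f\in B\mid\kappa_f>s\}$ and take expectations. Any $e\in S$ crossing a member of this set has $\ell_e>s$, so that

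$$
\sum_{f\in B}q_f1_{\{\kappa_f>s\}}\leqslant\sum_{e\in S\cap\Gamma(B)}\ell_ev_e^2\,1_{\{\ell_e>s\}}.
$$

Integrating over $s$ gives $\sum_{f\in B}\kappa_fq_f\leqslant\sum_{e\in S\cap\Gamma(B)}\ell_e^2v_e^2$, and (2.1) follows from (2.2). $\square$

Note that the first assertion includes the known fact that each split of a sample mean occurs in the sample (cf. [17]).

## 3 Paired families of topologies

Let $\mathcal F$ be a non-empty family of topologies, not necessarily binary. A split is *variable* in $\mathcal F$ if it lies in some, but not all, of its members. A *partner* of a variable split $e$ is a split $e'$ which crosses $e$ and is such that every member of $\mathcal F$ contains exactly one of $e$ and $e'$. We call $\mathcal F$ *paired* if every variable split has a partner.

If $e$ is variable in a subfamily of $\mathcal F$, then so is each of its partners. In particular, non-empty subfamilies of paired families are paired.

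The basic example is the following. For $1\leqslant i\leqslant n-2$, let

$$
e_i^+=\{1,\dots,i+1\},\qquad e_i^-=\{i+1,i+2\}.
$$

The only crossing pairs among these splits are $\{e_i^+,e_i^-\}$ and $\{e_i^-,e_{i+1}^-\}$. Hence each set $I\subseteq\{1,\dots,n-2\}$ with no two consecutive elements gives a binary topology

$$
S_I=\{e_i^-\mid i\in I\}\cup\{e_i^+\mid i\notin I\}.\tag{3.1}
$$

There are $F_n$ such sets. The topologies $S_I$ form a paired family, and no split is common to all of them.

To show that no paired family is larger, let $M_n$ be the maximal size of a paired family on $n$ leaves, with $M_1=M_2=1$. We use the following elementary fact:

$$
\begin{gathered}
\text{if }e,e'\text{ cross and }h\text{ is compatible with both, then }h\text{ contains }e\cup e',\\
\text{or is disjoint from it, or lies in one of }e\cap e',\ e\setminus e',\ e'\setminus e .
\end{gathered}\tag{3.2}
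$$

It is checked by considering the cases $h\subseteq e$, $h\supseteq e$ and $h\cap e=\emptyset$.

**Lemma 3.1.** *Let $\mathcal F$ be paired, and let $L$ be a set of $l\geqslant2$ leaves crossed by no variable split. Then $L$ is not a variable split and $|\mathcal F|\leqslant M_lM_{n-l+1}$. If, in addition, no variable split is contained in $L$, then keeping only the variable splits and collapsing $L$ to one leaf gives a paired family of size $|\mathcal F|$ on $n-l+1$ leaves.*

*Proof.* If $L$ were variable, its partner would be a variable split crossing it. So each variable split is either *inner*, that is, properly contained in $L$, or *outer*, that is, disjoint from $L$ or properly containing it. Inner and outer splits do not cross, so partners are of the same kind.

The sets of inner variable splits of the members of $\mathcal F$ therefore form a paired family on $L$. The sets of outer ones form, after collapsing $L$, a paired family on $n-l+1$ leaves. A member of $\mathcal F$ is determined by these two sets, and both assertions follow. $\square$

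**Theorem 3.2.** *A paired family on $n$ leaves has at most $F_n$ members. If all its members contain a topology $S_0$ whose internal vertices have $n_1,\dots,n_r$ children, then it has at most $F_{n_1}\cdots F_{n_r}$ members. For every $S_0$, the latter bound is attained by a paired family of binary topologies whose intersection is $S_0$.*

*Proof.* We prove the first assertion by induction on $n$. Let $n\geqslant3$ and let $\mathcal F$ be paired, with at least two members. Choose partners $e,e'$ with $|e\cup e'|$ as small as possible, and partition $\mathcal F$ into the subfamilies $\mathcal F_e$ and $\mathcal F_{e'}$ of members containing $e$ and $e'$ respectively.

No variable split of $\mathcal F_e$ crosses $e$. Nor is any such split $g$ contained in $e$. Indeed, a partner $g'$ of $g$ in $\mathcal F$ is also variable in $\mathcal F_e$, so is compatible with $e$. Since $g'$ crosses $g$, it too would lie in $e$, giving $|g\cup g'|<|e\cup e'|$. Lemma 3.1 and the induction hypothesis thus give

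$$
|\mathcal F_e|\leqslant F_{n-|e|+1},\qquad|\mathcal F_{e'}|\leqslant F_{n-|e'|+1}.
$$

If either split has at least three leaves, then $|\mathcal F|\leqslant F_{n-1}+F_{n-2}=F_n$.

We may therefore assume that $e=\{1,2\}$ and $e'=\{1,3\}$. Suppose first that every variable split of $\mathcal F_{e'}$ is compatible with $e$. By (3.2), each such split contains or avoids $L=\{1,2,3\}$. Lemma 3.1 then gives $|\mathcal F_{e'}|\leqslant F_{n-2}$, and again $|\mathcal F|\leqslant F_n$. The same holds with $e$ and $e'$ interchanged.

In the remaining case, some variable split $g$ of $\mathcal F_{e'}$ crosses $e$, and some variable split of $\mathcal F_e$ crosses $e'$. Let $g'$ be a partner of $g$ in $\mathcal F$. No member of $\mathcal F_e$ contains $g$, so they all contain $g'$. Also $g'\neq e$, because $g'$ lies in a member of $\mathcal F_{e'}$.

Collapse $e$ in the family $\mathcal F_e$, as in Lemma 3.1. The image of $g'$ is a set of $l$ of the resulting $n-1$ leaves, with $2\leqslant l\leqslant n-2$, and it is crossed by no variable split. A second application of the lemma gives $|\mathcal F_e|\leqslant F_lF_{n-l}$. Now $F_{j-1}\geqslant F_j/2$ for $j\geqslant2$, so that

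$$
F_n=F_lF_{n-l}+F_lF_{n-l-1}+F_{l-1}F_{n-l}\geqslant2F_lF_{n-l}.
$$

Hence $|\mathcal F_e|\leqslant F_n/2$. By symmetry $|\mathcal F_{e'}|\leqslant F_n/2$, which completes the induction.

For the second assertion, each variable split is compatible with $S_0$ and is not in $S_0$. It is therefore obtained by grouping together at least two, but not all, of the children of a unique vertex of $S_0$. Splits arising at different vertices are compatible, so partners arise at the same vertex. Thus $\mathcal F$ injects into a product of paired families on $n_1,\dots,n_r$ leaves. Equality is attained by resolving each vertex with $n_j\geqslant3$ children independently according to (3.1). $\square$

## 4 The topologies of sample Fréchet means

Fix a non-negative vector $a$ indexed by the splits, and write $p(B)=\sum_{f\in B}a_f^2$. We call a topology $S$ a *crown* for $a$ if $a_e>0$ for all $e\in S$ and

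$$
p(B)\leqslant p(S\cap\Gamma(B))\qquad\text{for all }B\subseteq\Gamma(S).\tag{4.1}
$$

The empty topology is always a crown. By Proposition 2.2, the topology of the Fréchet mean of $\mu$ is a crown for $a(\mu)$.

By the weighted form of Hall's theorem (cf. [9]), condition (4.1) is equivalent to the existence of a *flow*. This is a set of numbers $\beta_{fe}\geqslant0$, for $f\in\Gamma(S)$ and $e\in S$, which vanish unless $f$ crosses $e$ and satisfy

$$
\sum_e\beta_{fe}=a_f^2,\qquad\sum_f\beta_{fe}\leqslant a_e^2 .
$$

**Lemma 4.1.** *Let $S$ and $S'$ be crowns for $a$, let $\beta$ be a flow for $S$, and put $D=S\cap\Gamma(S')$ and $D'=S'\cap\Gamma(S)$. Then:*

(a) *$p(D)=p(D')$;*

(b) *every $e\in D$ receives positive flow and, whenever $\beta_{fe}>0$, we have $e\in D$ if and only if $f\in D'$;*

(c) *$S\cup(S'\setminus D')$ is a crown.*

*Proof.* All flow leaving $D'$ enters $D$, so $p(D')\leqslant p(D)$, and symmetry gives (a). The flow from $D'$ therefore uses the whole capacity of $D$, which gives (b).

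For (c), the set $S''=S\cup(S'\setminus D')$ is a topology. We construct a flow for it from $\beta$ and a flow $\beta'$ for $S'$. For $f\in\Gamma(S)$, use $\beta$. Any other $f\in\Gamma(S'')$ crosses a member of $S'\setminus D'$, and for it we use $\beta'$. Such an $f$ is not in $S$, so not in $D$, and (b) applied to $\beta'$ shows that its flow avoids $D'$. Its flow also avoids $S$, since $f\notin\Gamma(S)$. The two parts of the new flow thus enter $S$ and $S''\setminus S$ respectively, and no capacity is exceeded. $\square$

Let $\mathcal C(a)$ be the family of crowns for $a$ that are maximal under inclusion.

**Proposition 4.2.** *Let $\mu$ have finite first moment, and let $a=a(\mu)$.*

(a) *The family $\mathcal C(a)$ is paired.*

(b) *Each member of $\mathcal C(a)$ contains the topology of the Fréchet mean of $\mu$.*

(c) *If $a_e>0$ for every split $e$, then $\mathcal C(a)$ has only one member.*

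*Proof.* (a) Let $S,S'\in\mathcal C(a)$ and let $\beta$ be a flow for $S$. By Lemma 4.1(c) and maximality, $D=S\setminus S'$ and $D'=S'\setminus S$. Since $S'$ is arbitrary, Lemma 4.1(b) shows that

$$
\beta_{fe}>0\ \Longrightarrow\ \text{every member of }\mathcal C(a)\text{ contains exactly one of }e,f.\tag{4.2}
$$

Given a variable split $e$, choose $S$ and $S'$ with $e\in S\setminus S'=D$. Then $e$ receives positive flow from some $f$, which is a partner by (4.2).

(b) Let $v$ be the mean, and apply Lemma 4.1 to $S=S(v)$ and any $S'\in\mathcal C(a)$. If $D\neq\emptyset$, Proposition 2.2 with $B=D'$ gives

$$
p(D')\leqslant\sum_{e\in D}(a_e-v_e)^2<p(D),
$$

contrary to Lemma 4.1(a). So $D$ and $D'$ are empty, $S\cup S'$ is a crown, and $S\subseteq S'$.

(c) If there are two members, then there are partners $e$ and $e'$. Their symmetric difference $g$ is a split crossing both, so $g$ lies in no member. Take $S\in\mathcal C(a)$ containing $e$, with flow $\beta$. Since $g\in\Gamma(S)$ and $a_g>0$, we have $\beta_{gh}>0$ for some $h\in S$ crossing $g$. By (4.2), $h$ lies in every member, so is compatible with both $e$ and $e'$. By (3.2), it is then compatible with $g$, a contradiction. $\square$

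From now on, $\{\xi_l\}$ is a sequence of *iid* random trees with distribution $\mu$, and $\hat\xi_N$ is the sample Fréchet mean of $\xi_1,\dots,\xi_N$.

**Theorem 4.3.** *Let $\mu$ be a probability measure on $\boldsymbol T_n$ with finite first moment, let $a=a(\mu)$, and let the internal vertices of its Fréchet mean have $n_1,\dots,n_r$ children. Then, almost surely,*

$$
\hat\xi_N\in\bigcup_{S\in\mathcal C(a)}\overline{\mathcal O}(S)\qquad\text{for all sufficiently large }N,
$$

*and $|\mathcal C(a)|\leqslant F_{n_1}\cdots F_{n_r}\leqslant F_n$. If every split has positive probability under $\mu$, the union is a single closed orthant.*

*Proof.* Let $a^N$ be the Euclidean average of the vectors $\xi_1,\dots,\xi_N$. Almost surely $a^N\to a$, and $a^N_e=0$ for all $N$ whenever $a_e=0$.

A topology which is not a crown for $a$ either contains a split with $a_e=0$ or strictly violates one of the inequalities (4.1). In either case it is not a crown for $a^N$ once $N$ is large. There are finitely many topologies, and $S(\hat\xi_N)$ is a crown for $a^N$ by Proposition 2.2. Hence $S(\hat\xi_N)$ is eventually a crown for $a$, and so is contained in a member of $\mathcal C(a)$.

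The remaining assertions follow from Proposition 4.2 and Theorem 3.2. $\square$

A tree on an open semi-axis of $\boldsymbol T_4$ has vertices with two and three children, and $F_2F_3=2$. So we recover the restriction in [3, Theorem 4.4], assuming only a first moment. Note also that independence was used only to obtain $a^N\to a$.

## 5 Fréchet means with prescribed fluctuations

We now show that Section 4 has found the only obstruction. The idea is to unfold the relevant orthants into a Euclidean space, and to place the data where they can all be reached by straight segments from one cone. In the terminology of [3], this keeps the data out of the umbral sets of the points of that cone.

**Theorem 5.1.** *Let $\mathcal F$ be a paired family on $n$ leaves, and let $t$ be any tree whose topology is the intersection of its members. There are a probability measure $\mu$, with at most $2(n-2)$ atoms and Fréchet mean $t$, and a constant $c>0$ such that, for every $S\in\mathcal F$,*

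$$
\liminf_{N\to\infty}P\Big(S(\hat\xi_N)=S\text{ and }(\hat\xi_N)_e\geqslant c/\sqrt N\text{ for all }e\in S\Big)>0.\tag{5.1}
$$

*Almost surely, every $S\in\mathcal F$ is the topology of $\hat\xi_N$ for infinitely many $N$.*

*Proof.* If $|\mathcal F|=1$, take the point mass at $t$. Otherwise, put two variable splits in the same class if they lie in the same members of $\mathcal F$. The classes fall into complementary pairs $(G_i^+,G_i^-)$, $1\leqslant i\leqslant k$, and each member of $\mathcal F$ has the form

$$
S(t)\cup G_1^{s_1}\cup\dots\cup G_k^{s_k}
$$

for a sign vector $s\in\{\pm1\}^k$. In particular, $k\leqslant n-2$.

*The unfolding.* Let $\omega_i$ be the number of crossing pairs in $G_i^+\times G_i^-$. For $e\in G_i^+\cup G_i^-$, let $\deg(e)$ be the number of these pairs containing $e$. This is positive because $\mathcal F$ is paired. Let $u_i^\sigma$ be the unit vector supported on $G_i^\sigma$ with coordinates $\sqrt{\deg(e)/\omega_i}$, and define

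$$
\Lambda:\boldsymbol T_n\to\mathbb R^k,\qquad\Lambda(x)_i=\langle x,u_i^+-u_i^-\rangle .
$$

A topology contains at most one split from each crossing pair, so the restriction of $u_i^+-u_i^-$ to any topology has norm at most one. These vectors have disjoint supports for different $i$. Hence $\Lambda$ is $1$-Lipschitz on each closed orthant, and therefore on $\boldsymbol T_n$.

For $i\neq j$, call $(i,\sigma;j,\sigma')$ *forbidden* if no member of $\mathcal F$ has $s_i=\sigma$ and $s_j=\sigma'$. In that case $(j,\sigma';i,\sigma)$ is forbidden too. Let $W$ be the complement in $\mathbb R^k$ of the union of the sets $\{\sigma z_i>0,\ \sigma'z_j>0\}$ over all forbidden quadruples. For $z\in W$, the vector

$$
\iota(z)=t+\sum_{i:\,z_i\neq0}|z_i|\,u_i^{\operatorname{sign}z_i}
$$

is a tree, since any two of its splits occur together in some member of $\mathcal F$. Moreover $\Lambda\circ\iota$ is the identity, and $\iota$ preserves the lengths of segments contained in $W$. Thus, for $y,z\in W$,

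$$
d(\iota(z),\iota(y))\geqslant\|z-y\|,\quad\text{with equality if }[z,y]\subset W.\tag{5.2}
$$

*The cone.* Consider the open convex cone

$$
K=\{z\in\mathbb R^k\mid\sigma z_i+k\sigma'z_j<0\text{ for all forbidden }(i,\sigma;j,\sigma')\}\subseteq W .
$$

We claim that $K$ contains a point with the signs $s$ of any given member of $\mathcal F$. Let $h_i$ be the number of members containing $G_i^{s_i}$, and put $z_i=s_i(k+1)^{h_i}$.

For a forbidden quadruple, at most one of $\sigma z_i$ and $\sigma'z_j$ is positive. If $\sigma'z_j>0$, then $s_j=\sigma'$ and $s_i=-\sigma$, and every member containing $G_j^{s_j}$ contains $G_i^{s_i}$. As these are different classes, $h_i>h_j$, so that $|z_i|>k|z_j|$. If $\sigma z_i>0$, the same argument gives $|z_j|>k|z_i|$. In all cases $\sigma z_i+k\sigma'z_j<0$, which proves the claim.

*The measure.* For each $i$ and $\sigma$, choose a member of $\mathcal F$ whose sign vector $s$ has $s_i=\sigma$. Let $y^{i,\sigma}$ have $i$th coordinate $\sigma$ and $j$th coordinate $s_j/k$ for $j\neq i$. Given $b\neq0$ in $\mathbb R^k$, choose $i$ with $|b_i|$ maximal and let $\sigma$ be the sign of $b_i$. Then

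$$
\langle b,y^{i,\sigma}\rangle\geqslant|b_i|\Big(1-\frac{k-1}k\Big)>0 .
$$

So the origin is interior to the convex hull of these points. There is therefore a random vector $Y$, taking exactly these values, with mean zero and non-singular covariance matrix $V$. Let $\mu$ be the distribution of $\iota(Y)$.

Let $y$ be a value of $Y$ and let $(i,\sigma;j,\sigma')$ be forbidden. One of $\sigma y_i$ and $\sigma'y_j$ is negative, and by symmetry we may suppose that it is the second. All coordinates of $y$ have modulus in $[1/k,1]$, so $\sigma y_i+k\sigma'y_j\leqslant0$. Thus $y$ and $K\cup\{0\}$ lie in a common half-space disjoint from $\{\sigma z_i>0,\ \sigma'z_j>0\}$. It follows that $[z,y]\subset W$ for all $z\in K\cup\{0\}$.

Now give the values $y$ any probability weights $\pi_y$ whose barycentre $\bar y$ lies in $K\cup\{0\}$. For every tree $v$, by (5.2),

$$
\sum_y\pi_y\,d(v,\iota(y))^2\geqslant\sum_y\pi_y\|\Lambda(v)-y\|^2\geqslant\sum_y\pi_y\|\bar y-y\|^2=\sum_y\pi_y\,d(\iota(\bar y),\iota(y))^2 .
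$$

Hence

$$
\text{the Fréchet mean of }\sum_y\pi_y\delta_{\iota(y)}\text{ is }\iota(\bar y).\tag{5.3}
$$

In particular, the mean of $\mu$ is $\iota(0)=t$.

*The sample means.* Write $\xi_l=\iota(Y_l)$ and let $\bar Y_N$ be the average of $Y_1,\dots,Y_N$. For $S\in\mathcal F$ with sign vector $s$, the set $U=\{z\in K\mid s_iz_i>1\text{ for all }i\}$ is open and non-empty. Since $V$ is non-singular, the classical central limit theorem gives $\liminf P(\sqrt N\bar Y_N\in U)>0$. On this event $\hat\xi_N=\iota(\bar Y_N)$ by (5.3). This gives (5.1), with $c$ the smallest positive coordinate of $t$ and the $u_i^\sigma$.

Finally, the event that $S(\hat\xi_N)=S$ infinitely often has positive probability by (5.1), and is invariant under finite permutations of the sample. By the Hewitt–Savage law it has probability one. $\square$

Call a topology *recurrent* for $\mu$ if it is a.s. the topology of $\hat\xi_N$ for infinitely many $N$.

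**Corollary 5.2.** *Consider probability measures on $\boldsymbol T_n$ with finite first moment.*

(a) *A non-empty family of binary topologies consists of recurrent topologies for some such measure if and only if it is paired.*

(b) *Let $t$ be a tree whose internal vertices have $n_1,\dots,n_r$ children. Among measures with Fréchet mean $t$, the maximal number of recurrent binary topologies is exactly $F_{n_1}\cdots F_{n_r}$.*

*Proof.* A binary topology is not properly contained in any other topology. So, by Theorem 4.3, the recurrent binary topologies form a subfamily of the paired family $\mathcal C(a)$. This gives the necessity in (a) and the upper bound in (b). The converses follow from Theorem 5.1, applied in (b) to the extremal family of Theorem 3.2. $\square$

Part (a) allows further topologies, outside the given family, to be recurrent as well.

The stratum of $t$ has co-dimension $q=\sum_j(n_j-2)$, and $F_l<2^{l-2}$ for $l\geqslant4$. So the two-sided fluctuation of [3, Theorem 4.4(c)] has an analogue involving $2^q$ binary topologies precisely when no vertex of $t$ has more than three children.

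By a standard continuity argument, the ambiguity in these examples cannot be removed by using a different estimator.

**Corollary 5.3.** *Let $\mathcal F$ and $\mu$ be as in the proof of Theorem 5.1, and fix any sample size $N$. Let $\mathcal L$ be a set of topologies computed from the sample. Suppose that, for every probability measure $\nu$ on the atoms of $\mu$, the set $\mathcal L$ contains the topology of the Fréchet mean of $\nu$ with $P_\nu$-probability at least $1-\alpha$. Then*

$$
E_\mu|\mathcal L|\geqslant(1-\alpha)|\mathcal F| .
$$

*For the family (3.1), this lower bound is $(1-\alpha)F_n$.*

*Proof.* We may assume that $|\mathcal F|>1$. Given $S\in\mathcal F$, choose $z\in K$ with the signs of $S$. The values of $Y$ have positive probabilities and affinely span $\mathbb R^k$. So, for small $\epsilon>0$, we may change these probabilities by $O(\epsilon)$ to obtain barycentre $\epsilon z$. By (5.3), the mean of the resulting measure $\nu_\epsilon$ has topology $S$.

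Since $N$ is fixed, $P_{\nu_\epsilon}(S\in\mathcal L)\to P_\mu(S\in\mathcal L)$ as $\epsilon\to0$. Hence $P_\mu(S\in\mathcal L)\geqslant1-\alpha$, and we sum over $S$. $\square$

## 6 An extremal central limit theorem at the cone point

Theorem 5.1 leaves open the possibility that the members of $\mathcal F$ together have only a small probability. For the family (3.1), we now give a measure for which they carry almost all of it, and find the whole limiting distribution. It is the projection of a Gaussian vector onto a convex cone, a form familiar from constrained estimation [7] and from planar singularities [11].

Write $m=n-2$. For the family (3.1), the construction of Section 5 has $t=o$ and $G_i^\pm=\{e_i^\pm\}$. The set $W\subseteq\mathbb R^m$ consists of the vectors with no two consecutive negative coordinates, and $\iota(W)$ is the set of all trees using only the splits $e_i^\pm$.

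Let $b_1,\dots,b_m$ be the standard basis, $\mathbf 1=(1,\dots,1)^\top$ and $w=(1,-1,1,\dots)^\top$. For $0<\delta<1$, let $Y$ take the $n$ values

$$
w-\delta\mathbf 1,\qquad-w-\delta\mathbf 1,\qquad\delta^{-2}b_1,\ \dots,\ \delta^{-2}b_m
$$

with probabilities proportional to $\frac12,\frac12,\delta^3,\dots,\delta^3$. These values lie in $W$, and $Y$ has mean zero and covariance matrix

$$
V_\delta=\frac{\mathrm{Id}+\delta ww^\top+\delta^3\mathbf 1\mathbf 1^\top}{\delta(1+m\delta^3)}.
$$

Let $\mu_\delta$ be the distribution of $\iota(Y)$. For $0\leqslant\delta<1$, let $\Pi_\delta$ be the nearest point projection onto the closed convex cone

$$
K_\delta=\{z\mid(1+\delta)z_i+(1-\delta)z_j\geqslant0\text{ whenever }|i-j|=1\}\subseteq W .
$$

**Theorem 6.1.** *Let $n\geqslant3$ and $0<\delta<1$. The Fréchet mean of $\mu_\delta$ is the cone point, and*

$$
\sqrt N\,\hat\xi_N\xrightarrow{d}\iota(\Pi_\delta Z),\qquad Z\sim N(0,V_\delta),\qquad\text{as }N\to\infty .
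$$

*The limit gives positive mass $q_I(\delta)$ to each of the $F_n$ top-dimensional strata $\mathcal O(S_I)$. For fixed $n$, as $\delta\to0$, these masses converge to numbers $q_I$ satisfying*

$$
\sum_Iq_I=1,\qquad2^{-(n-2)}\leqslant q_I\leqslant2^{-(n-2)/3}.
$$

*Proof.* By Proposition 2.2, the population and sample means lie in $\iota(W)$. For $z\in W$ and a value $y$ of $Y$, put

$$
g(z,y)=d(\iota(z),\iota(y))^2-\|z-y\|^2 .
$$

This is continuous in $z$, and non-negative by (5.2). Since $\boldsymbol T_n$ is a Euclidean cone and $\|\iota(z)\|=\|z\|$, the cosine rule gives $g(sz,y)=sg(z,y)$ for $s\geqslant0$.

Moreover, $g(z,y)=0$ if and only if $[z,y]\subset W$. One implication is (5.2). For the other, a geodesic uses only the splits of its endpoints, so $\Lambda$ maps the geodesic from $\iota(z)$ to $\iota(y)$ to a path in $W$. If $g(z,y)=0$, this path has length at most $\|z-y\|$, so it is the segment.

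We next show that

$$
\{z\in W\mid g(z,y)=0\text{ for every value }y\text{ of }Y\}=K_\delta.\tag{6.1}
$$

For $|i-j|=1$, write $H_{ij}(z)=(1+\delta)z_i+(1-\delta)z_j$. Let $z\in K_\delta$. The values $\delta^{-2}b_i$ lie in $K_\delta$, so the segments from $z$ to them lie in $W$. For either of the other two values $y$, any two consecutive indices can be named $i,j$ so that $(y_i,y_j)=(1-\delta,-1-\delta)$. Then $H_{ij}(y)=0$, so $H_{ij}\geqslant0$ on $[z,y]$, and these two coordinates are never both negative there.

Conversely, let $z\in W$ have $H_{ij}(z)<0$. Since $H_{ji}(z)=H_{ij}(z)-2\delta(z_i-z_j)$, we may assume that $z_i\leqslant z_j$, and then $z_i<0$. Take the value $y$ with $(y_i,y_j)=(1-\delta,-1-\delta)$. On $[z,y)$ we have $H_{ij}<0$, so the $j$th coordinate is negative at the point where the $i$th vanishes. Just before that point both are negative, and the segment leaves $W$. This proves (6.1).

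Let $\pi_y$ and $\hat\pi_y$ be the true and empirical probabilities of $y$. Up to an additive constant,

$$
\sum_y\pi_y\,d(\iota(z),\iota(y))^2=\|z\|^2+\sum_y\pi_y\,g(z,y),
$$

so the population mean is $o$. Similarly, writing $Z_N=\sqrt N\bar Y_N$ and using the homogeneity of $g$, we have $\sqrt N\hat\xi_N=\iota(\zeta_N)$, where $\zeta_N$ minimises

$$
\|z-Z_N\|^2+\sqrt N\sum_y\hat\pi_y\,g(z,y),\qquad z\in W.\tag{6.2}
$$

By Skorokhod's representation theorem, we may suppose that $(Z_N,\hat\pi)\to(Z,\pi)$ a.s. By (6.1), the minimum of (6.2) is at most $\|\Pi_\delta Z-Z_N\|^2$. Hence $\{\zeta_N\}$ is bounded. Each of its limit points annihilates every $g(\cdot,y)$, so lies in $K_\delta$, and is no further from $Z$ than $\Pi_\delta Z$ is. Thus $\zeta_N\to\Pi_\delta Z$, which proves the convergence.

The vector with coordinates $-\epsilon$ on $I$ and $1$ elsewhere is interior to $K_\delta$ for small $\epsilon>0$. Since $V_\delta$ is non-singular, $q_I(\delta)>0$.

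Now let $\delta\to0$. Multiplying $Z$ by a positive constant does not affect the signs of its projection, so we may normalise its covariance matrix to converge to the identity. We have $K_\delta\subseteq K_0$, and each interior point of $K_0$ lies in $K_\delta$ for all small $\delta$. So $\Pi_\delta\to\Pi_0$ pointwise, and locally uniformly because projections are $1$-Lipschitz.

It remains to study $z^*=\Pi_0Z$ for a standard Gaussian vector $Z$. This is the orthogonal projection of $Z$ onto a subspace defined by some of the equations $z_i+z_{i+1}=0$. Each such subspace contains $w$, so no coordinate vanishes identically on it. Hence, almost surely, no coordinate of $z^*$ is zero. It follows that $q_I(\delta)$ converges to the probability $q_I$ that the negative coordinates of $z^*$ are those in $I$, and that $\sum_Iq_I=1$.

The optimality conditions for the projection are

$$
z^*=Z+\sum_{i=1}^{m-1}\eta_i(b_i+b_{i+1}),\qquad\eta_i\geqslant0,\qquad\eta_i(z_i^*+z^*_{i+1})=0 .
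$$

Thus $z^*\geqslant Z$ coordinatewise, and $z_i^*=Z_i$ whenever all the constraints involving $i$ are strict.

Suppose that $Z$ is negative on $I$ and positive elsewhere. Then $z^*$ is positive off $I$. If $z_i^*\geqslant0$ for some $i\in I$, the constraints involving $i$ would be strict, giving the contradiction $z_i^*=Z_i<0$. So $z^*$ has the same signs as $Z$, and $q_I\geqslant2^{-m}$.

Conversely, suppose that $z^*$ is negative on $I$ and positive elsewhere. Then $Z_i<0$ for $i\in I$, and $Z_j=z_j^*>0$ whenever $j$ is neither in $I$ nor adjacent to it. This prescribes the signs of at least $|I|+\max\{0,m-3|I|\}\geqslant m/3$ coordinates of $Z$, so that $q_I\leqslant2^{-m/3}$. $\square$

For $n=4$, the cone $K_\delta$ is a sector meeting three consecutive quadrants of one of the 5-cycles of [3]. As $\delta\to0$, their masses tend to $3/8$, $1/4$ and $3/8$. Note that the two boundary rays of this sector lie inside open quadrants and carry positive mass. That mass is additional to the Gaussian term displayed in [3, Theorem 5.2(b)].

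## Appendix: Geodesics in tree space

We use the following description of the geodesic $\gamma:[0,1]\to\boldsymbol T_n$ from $v$ to $x$, due to Owen and Provan [19] (see also [2, Section 3]). There are partitions

$$
S(v)\cap\Gamma(S(x))=A_1\cup\dots\cup A_r,\qquad S(x)\cap\Gamma(S(v))=B_1\cup\dots\cup B_r
$$

into non-empty sets, with $r\geqslant0$, such that the times $\tau_i=\|v_{A_i}\|/(\|v_{A_i}\|+\|x_{B_i}\|)$ are strictly increasing and

$$
\gamma_e(\tau)=v_e\Big(1-\frac\tau{\tau_i}\Big)_+\quad(e\in A_i),\qquad\gamma_f(\tau)=x_f\frac{(\tau-\tau_i)_+}{1-\tau_i}\quad(f\in B_i).
$$

All other coordinates are affine in $\tau$. Blocks with equal times in [19] have been merged here.

*Proof of Lemma 2.1.* Put $\rho_i=\|x_{B_i}\|/\|v_{A_i}\|=\tau_i^{-1}-1$. Define $\lambda_e=\rho_i$ for $e\in A_i$, and $\lambda_e=0$ for the other $e\in S$. Since $x_e=0$ on each $A_i$, we have

$$
\gamma_e'(0)=x_e-v_e-\lambda_ev_e,\qquad e\in S.
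$$

Near $v$, the space is a metric product in which the coordinate $e$ is a Euclidean factor. The first variation formula (cf. [6, II.3.6]) then shows that the partial derivative of $\frac12d(\cdot,x)^2$ in this coordinate is $-\gamma_e'(0)$. This proves (a).

For (b), let $J\subseteq B_i$ and $C=A_i\cap\Gamma(J)$. We claim that

$$
\|x_J\|\leqslant\rho_i\|v_C\|.\tag{A.1}
$$

This is a form of the optimality condition in [19]. We give the argument so as to include the cases in which some of the sets are empty.

Fix a small $h>0$, and let $\alpha$ and $\beta$ be the restrictions of $\gamma(\tau_i-h)$ and $\gamma(\tau_i+h)$ to $A_i\cup B_i$. They are positive multiples of $v_{A_i}$ and $x_{B_i}$, with the same norm $R$. On $[\tau_i-h,\tau_i+h]$ all other coordinates are affine, and the splits among them that are present are compatible with $A_i\cup B_i$.

Put $C'=A_i\setminus C$ and $J'=B_i\setminus J$. If (A.1) fails, then $\|\alpha_C\|<\|\beta_J\|$, and so $\|\alpha_{C'}\|>\|\beta_{J'}\|$. Alter $\gamma$ on this interval as follows. Move the coordinates in $C\cup J$ at constant speed from $\alpha_C$ to zero and on to $\beta_J$. At the same time, move those in $C'\cup J'$ at constant speed from $\alpha_{C'}$ to zero and on to $\beta_{J'}$.

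The first group passes through zero before time $\tau_i$, and the second after it. Since $J$ is compatible with $C'$, the new path lies in $\boldsymbol T_n$. The contribution of $A_i\cup B_i$ to the squared speed, multiplied by $(2h)^2$, has changed from $4R^2$ to

$$
(\|\alpha_C\|+\|\beta_J\|)^2+(\|\alpha_{C'}\|+\|\beta_{J'}\|)^2 .
$$

This is the squared norm of the sum of two distinct plane vectors of length $R$, so is less than $4R^2$. The new path is shorter than the geodesic, and this contradiction proves (A.1).

Now let $f\in\Gamma(S)$ have $x_f>0$, so that $f\in B_i$ for some $i$. Any $e\in S$ crossing $f$ must vanish no later than $f$ appears. It therefore lies in some $A_j$ with $j\leqslant i$, and has $\lambda_e\geqslant\rho_i$. By (A.1) with $J=\{f\}$, at least one such $e$ lies in $A_i$. Hence $\theta_f=\rho_i>0$.

Finally, for $B\subseteq\Gamma(S)$, inequality (A.1) with $J=B\cap B_i$ gives

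$$
\sum_{f\in B\cap B_i}\frac{x_f^2}{\theta_f}\leqslant\sum_{e\in A_i\cap\Gamma(B)}\lambda_ev_e^2 ,
$$

and summing over $i$ proves (b). $\square$
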